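# Bayesian frequentist ensembles and the sharp limit on their size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Posterior samples are exchangeable with the true parameter, so they certify any quantity or decision computed from them. Drawing them ordinarily requires the noise distribution. Bayesian frequentist bounds need only a prior and symmetric noise, but they certify a single region. We ask whether the same information suffices to draw samples that are exactly exchangeable with the truth. It does, but only a limited number of accurate samples can be drawn. For $n$ linear measurements of $m\le n^{1/5}$ parameters, with regular priors and designs, the threshold is $n/m$, and the constant is sharp. Below the threshold, we construct an ensemble that is exact for all independent symmetric noises and contracts at the least-squares rate. Above it, every exact method loses a polynomial factor in accuracy. For Gaussian regression with any kernel, a finite-sample inequality gives a corresponding limit, with an effective dimension in place of $m$.

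*Key words:* finite-sample system identification; exchangeability; posterior sampling; sign perturbations; scenario design

## 1 Introduction

We study the uncertainty left on a random vector $\theta^0\in\mathbb R^m$ by the measurements

$$y=A\theta^0+\nu,\qquad A\in\mathbb R^{n\times m}.\tag{1}$$

When the distributions of $\theta^0$ and $\nu$ are both known, this uncertainty can be represented by posterior samples. The truth is then statistically indistinguishable from the samples. This property is a standard of reliability for ensemble forecasts [5] and is used to validate Bayesian software [19]. When the noise distribution is unknown, the available methods give less.

L1. Sign-perturbed sums (SPS) [8] and their kernel versions [9] return exact regions under symmetric noise. Baggio, Carè, Scampicchio and Pillonetto [2] showed how to exploit a known prior as well, and called the result Bayesian frequentist bounds (BFB). Recent work bounds the size of ridge SPS ellipsoids [18] and covers further noise classes in kernel regression [20]. All these guarantees concern a set. BFB are displayed in [2] through thousands of points drawn from the set, but no guarantee is attached to those points.

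L2. Bootstrap methods give posterior-like samples, possibly reweighted by a prior [4,10,13]. With an unknown noise law, their justification is asymptotic. The finite-sample calibration of [7] requires a parametric model that can be simulated.

L3. Hartigan's subsample estimates [12] have an exact rank property under symmetry. It concerns a scalar location parameter and does not incorporate a prior.

The pictures in [2] thus raise two questions. Can the samples themselves be exact? If so, how many can one draw? We are not aware of earlier work on either question.

We show that *each accurate sample costs $m$ measurements*. Our sampler starts from balanced half-samples [12,14] and rejection sampling [17]. These tools alone lose a factor exponential in $m$. We remove the loss by a new sign-perturbation test, which allows rejection against a local bound on the prior while preserving exactness. A converse, valid for all samplers, shows that the resulting size is optimal. The question is related in spirit to sample amplification [1], where an observed i.i.d. sample is to be enlarged up to a small total variation error. Here the object to be imitated is unobserved, and no error is allowed.

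Section 2 states the problem and Section 3 explains the construction. Section 4 gives the algorithm, Section 5 the threshold, and Section 6 the limit for kernel methods. Proofs are in the Appendix.

## 2 Problem statement

The matrix $A$ is known and has rows $a_t^\top$. Norms are Euclidean for vectors and spectral for matrices.

**Assumption 1** *The vector $\theta^0$ has a known density $\mathbf p$, bounded by $\bar{\mathbf p}$. The components of $\nu$ are independent of each other and of $\theta^0$, and each is symmetric about zero.*

In the terminology of [2], we commit to the prior and only to the symmetry of the noise.

**Definition 1** *A* sampler *is a randomized map from $y$ to a finite list $(\theta^1,\dots,\theta^K)$, called the* ensemble. *It is* exact for a noise law *if, for every $k$, the sequence $(\theta^0,\theta^1,\dots,\theta^k)$ is exchangeable conditionally on $K=k$. It is* exact *if this holds for all noise laws allowed by Assumption 1.*

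Probabilities refer to joint repetitions of parameter, noise and sampler. Conditionally on $K=k$, exactness has two immediate uses.

- For every real function $\phi$, the rank of $\phi(\theta^0)$ among $\phi(\theta^0),\dots,\phi(\theta^k)$ is uniform, with ties broken at random. The function can be a peak gain, a stability margin or the location of a maximum, and the sampler need not know it.
- Suppose that a convex program in $d$ variables has one constraint per ensemble member and always has a unique solution. That solution violates the constraint of $\theta^0$ with probability at most $d/(k+1)$, because the support-constraint argument of [6] uses only exchangeability.

Sampling from the prior is exact but ignores the data. We therefore measure accuracy, for $K\ge1$, by

$$D^2=\frac1K\sum_{j=1}^K\|\theta^j-\theta^0\|^2 .$$

Our problem is to find the largest $K$ for which an exact sampler attains the least-squares rate $D=O_P(\sqrt{m/n})$.

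**Remark 1** *The size $K$ may be random, and may be zero. To prescribe a size $k$, return the first $k$ members when $K\ge k$ and nothing otherwise. This preserves exactness.*

**Remark 2** *Points drawn from an exact region need not form an exact ensemble. For $m=1$, the truth falls outside the range of $k$ points drawn from a 95% interval with probability at least $0.05$. Exchangeability allows at most $2/(k+1)$.*

## 3 Overview of half-samples and the new sampler

Take $r\ge2$ disjoint blocks of measurements whose regression matrices $A_1,\dots,A_r$ have full column rank. Let $Z_b$ be the least-squares estimate from block $b$, and let $X=r^{-1}\sum_bZ_b$. Let $H$ be a Hadamard matrix of order $r$, so that $H_{jb}=\pm1$ and $HH^\top=rI_r$. Draw a row index $I$ uniformly and form the *candidates*

$$\vartheta_j=\frac1r\sum_{b=1}^r(1-H_{Ib}H_{jb})Z_b,\qquad j\ne I.\tag{2}$$

Each candidate averages half of the block estimates. For the analysis, complete the list by setting $\vartheta_I=\theta^0$.

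Given $X$ and the completed list, the probability that $I=i$ turns out to be proportional to $\mathbf p(\vartheta_i)$. Hiding the truth at a random position is a device of [3], and weighted positions also occur in [21]. If each candidate is kept with probability $\mathbf p(\vartheta_j)/\bar{\mathbf p}$, the weights are equalized and the sampler is exact. This follows from Section 8.2 with $\alpha=1$ and $c=\bar{\mathbf p}$.

This simple sampler is wasteful. For a Gaussian prior, $\mathbb E\,\mathbf p(\theta^0+u)\le2^{-m/2}\bar{\mathbf p}$ for every $u$. Since $\vartheta_j-\theta^0$ is independent of $\theta^0$, we get $\mathbb EK\le r2^{-m/2}$. The ensemble is therefore usually empty once $m\ge3\log_2n$.

One would like to replace $\bar{\mathbf p}$ by the supremum of $\mathbf p$ near $X$. For some noises, however, candidates fall far from $X$ and would need acceptance probabilities greater than one. Truncating those probabilities breaks the symmetry.

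We resolve this with an *audit* on a small set of unused measurements. Its pass probability, averaged over the noise, does not depend on which position holds the truth. Moreover, for every data set, the pass probability decreases geometrically with the number of distant candidates. Acceptance factors greater than one can then be absorbed into the probability of passing the audit.

## 4 Bayesian frequentist ensembles

Let $\mathcal T$ be a set of $N$ indices outside the blocks. Choose $L$ and $\rho\in(0,1]$ such that

$$\max_{t\in\mathcal T}\|a_t\|\le L,\qquad \#\{t\in\mathcal T:|a_t^\top u|\ge\rho\}\ge\rho N\quad\text{for every unit vector }u.\tag{3}$$

Such numbers exist whenever these rows span $\mathbb R^m$. Fix $0<\delta\le M$ and define $w>1$ by

$$\log w=\min_{1\le g<r}\ \frac Ng\max\left\{\frac{\rho^6\delta^2}{32L^2M^2},\ \frac\rho4\log\frac{\rho^3\delta^2g}{18M^2}-1\right\}.\tag{4}$$

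**Algorithm 1** Exact ensemble

1. Compute $X$, draw $I$, and compute the candidates (2).
2. Set $q_j=\mathbf p(\vartheta_j)/c(X)$ for $j\ne I$, where
$$c(X)=\max\Big\{\sup_{\|\theta-X\|<\delta}\mathbf p(\theta),\ \bar{\mathbf p}/w\Big\}.$$
3. For an array of signs $\xi=(\xi_{jt})$, with $1\le j\le r$ and $t\in\mathcal T$, put
$$U_t=\xi_{It}(y_t-a_t^\top X)+\sum_{j\ne I}\xi_{jt}\,a_t^\top(\vartheta_j-X).$$
Let $\alpha$ be the fraction of arrays that satisfy both
$$\frac1N\sum_{t\in\mathcal T}U_t^2\le M^2,\qquad \max_{1\le j\le r}\Big\|\frac1N\sum_{t\in\mathcal T}\xi_{jt}a_tU_t\Big\|\le\frac{\rho^3\delta}2.\tag{5}$$
4. Continue with probability $\alpha\prod_{j\ne I}\max(1,q_j)$. Otherwise return the empty list.
5. Keep each candidate independently with probability $\min(1,q_j)$. Return the kept candidates in uniformly random order.

**Theorem 1 (Exact exchangeability)** *For every $y$ and $I$, the number in Step 4 is at most one. Under Assumption 1, Algorithm 1 is exact.*

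The proof is in Sections 8.1 and 8.2. It needs no moment, continuity or stationarity condition on the noise.

When all $q_j\le1$, Steps 3 and 4 amount to drawing one array and checking (5). The total cost is then $O(nm^2+r^2m+rNm)$, apart from evaluating $\mathbf p$ and $c$. Otherwise $\alpha$ can be found by enumeration. We give no efficient method for that case, whose probability vanishes in the regime studied next.

## 5 The threshold $n/m$

We now let $n\to\infty$. The dimension, the prior and the noise laws may depend on $n$. We set

$$\delta=\frac1{\sqrt m\,\log n},\qquad M=\log n .$$

**Assumption 2** *We have $m\le n^{1/5}$ and $\log(\bar{\mathbf p}/\mathbf p(\theta^0))=O_P(m)$. The oscillation of $\log\mathbf p$ on the open ball of radius $2\delta$ around $\theta^0$ tends to zero in probability.*

For fixed $m$, this holds for any fixed bounded density that is continuous almost everywhere. For growing $m$, it holds for i.i.d. Gaussian, Laplace or Student components with a fixed law. Indeed, these laws have finite entropy, and the Lipschitz constant of $\log\mathbf p$ on the ball is $O_P(\sqrt m)$.

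**Assumption 3** *For constants $C$ and $\rho$ independent of $n$:*

*(a) $\|A\|^2\le Cn$;*

*(b) $r\ge n/(Cm)$, and $\operatorname{tr}(A_b^\top A_b)^{-1}\le C$ for every block;*

*(c) $N\ge n/\sqrt{\log n}$, and (3) holds with $L^2=Cm\log n$.*

**Theorem 2 (Almost all candidates survive)** *Let Assumptions 1–3 hold, and let the noise variances be uniformly bounded. Then Algorithm 1 satisfies*

$$K/r\to1\ \text{ in probability},\qquad D=O_P(\sqrt{m/n}),$$

*and all $q_j\le1$ with probability tending to one.*

*Suppose also that the matrices $A_b^\top A_b$ coincide and $\nu\sim\mathcal N(0,\sigma^2I_n)$. Let $\Pi_X$ be the posterior given the block measurements, computed with the true $\sigma>0$. Then the law of $(X,K,\theta^0,\dots,\theta^K)$ is within $o(1)$ in total variation of a law under which, given $(X,K)$, the vectors $\theta^0,\dots,\theta^K$ are i.i.d. from $\Pi_X$.*

In the second statement, the whole ensemble imitates an oracle that knows the noise. The conditioning is on the sufficient statistic $X$, while the residuals supply the randomness of the draws.

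**Theorem 3 (Converse)** *Let Assumptions 1, 2 and 3(a) hold. Let the noise components have uniformly bounded variances and densities. Take $s\to\infty$ with $s=o(\sqrt n/(m\log n))$, and consider any sampler that is exact for the noise law $\mathcal N(0,s^2I_n)$. Then, for every fixed $\lambda>1$ and every positive $\gamma=o(s^{1-1/\lambda})$,*

$$\mathbb P\big(K\ge\lambda n/m,\ D\le\gamma\sqrt{m/n}\big)\to0.$$

For a sampler that is exact for all white Gaussian noises, we may take $s=\sqrt n/(m\log^2n)$. For fixed $m$, its ensembles of size at least $\lambda n/m$ then cannot achieve $D\le n^{-\beta}$ for any $\beta>1/(2\lambda)$. At twice the threshold, for instance, no exponent better than $1/4$ is possible.

**Corollary 1 (Sharp threshold)** *Let Assumptions 1 and 2 hold, with noise as in Theorem 3. Consider either of the following designs.*

*(i) The dimension is fixed, and the rows of $A$ cycle through those of a fixed invertible matrix.*

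*(ii) The dimension is fixed or tends to infinity, and $A$ has i.i.d. standard normal entries, independent of $(\theta^0,\nu)$. Exactness is understood conditionally on $A$.*

*An exact sampler with $\mathbb P(K\ge\lambda n/m)\to1$ and $D=O_P(\sqrt{m/n})$ exists for every $\lambda<1$, and for no $\lambda>1$.*

Case (i) includes the identification of an impulse response of length $m$ from a persistently exciting input of period $m$. In this case, under white Gaussian noise of unknown variance, Theorem 2 yields $(1-o(1))n/m$ members that jointly imitate posterior draws.

**Remark 3** *Theorem 3 remains true if permuting $(\theta^0,\dots,\theta^k)$ is allowed to multiply probabilities by a bounded factor (Section 8.4). It does not exclude larger ensembles that are exchangeable only up to a small additive error.*

## 6 The limit for Gaussian regression

Let $f^0\in\mathbb R^n$ collect the values of a Gaussian process at the inputs, with arbitrary kernel matrix $\Sigma_f$. Let $y=f^0+\nu$ with $\nu\sim\mathcal N(0,\sigma^2I_n)$. For an ensemble $f^1,\dots,f^K$, define

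$$S=\Sigma_f(\Sigma_f+\sigma^2I_n)^{-1},\qquad W=\frac1{\sigma^2}\sum_{j=0}^K\|f^j-\bar f\|^2,$$

where $\bar f$ is the mean of $f^0,\dots,f^K$. For $k$ independent posterior draws, the scatter $W$ has expectation $k\operatorname{tr}S$.

**Theorem 4** *Suppose that a sampler is exact for $\mathcal N(0,s^2I_n)$, for some $s>\sigma$. Put $\tau=1-\sigma^2/s^2$. With expectations taken at noise level $\sigma$, assume $\mathbb EK<\infty$ and put $\bar k=\mathbb E[K-\log(K+1)]$. Then*

$$\tau\,\mathbb EW\ \ge\ -\bar k\log\det(I_n-\tau S)+n\big(\tau+\log(1-\tau)\big).\tag{6}$$

*In particular,*

$$\mathbb EW\ \ge\ \bar k\operatorname{tr}S+\frac\tau2\Big(\bar k\operatorname{tr}S^2-\frac n{1-\tau}\Big).\tag{7}$$

Consider a sequence of samplers that are exact for all noise levels in a fixed neighbourhood of $\sigma$. Suppose that $\mathbb EK\to\infty$ and $\operatorname{tr}S=O(\operatorname{tr}S^2)$. Jensen's inequality gives $\bar k\sim\mathbb EK$. If the samplers match the posterior scatter, meaning $\mathbb EW\le(1+o(1))\,\mathbb EK\operatorname{tr}S$, then (7) with arbitrarily small fixed $\tau$ gives

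$$\mathbb EK\le(1+o(1))\frac n{\operatorname{tr}S^2}.\tag{8}$$

Even slight uncertainty about a Gaussian noise variance therefore limits the ensemble.

*Example.* Take $n=200$ and $m=20$, as in [2, Section 5.1], with $f^0=A\theta^0$, a standard normal prior, $A^\top A=200I_m$ and $\sigma=1$. Suppose that a sampler returns 99 members and is exact at $s=2$. Then (6) gives $\mathbb EW>3280$, against about $1970$ for posterior draws.

**Remark 4** *Suppose that a process is observed cyclically at $m$ fixed inputs with a nonsingular kernel matrix. Apply Algorithm 1 to its values there, and extend each member independently using the conditional prior. This gives whole paths that are exchangeable with the true path. Here $\operatorname{tr}S^2\to m$, so Theorem 2 reaches the size in (8).*

## 7 Conclusions

A prior and the symmetry of the noise suffice to draw samples that are exactly exchangeable with the truth. With a known noise law, the supply of accurate samples is unlimited. Without it, the supply ends at $n/m$.

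Three questions remain open. We do not know whether the rate $n^{-1/(2\lambda)}$ is attainable above the threshold, or whether (8) is attainable for kernels observed at distinct inputs. The constants in (4) were chosen for the proof, and an audit that is effective at moderate sample sizes remains to be designed.

## 8 Appendix

We use two published inequalities for independent uniform signs $\xi_i$.

*Littlewood–Offord inequality* [11]. If at least $g\ge1$ of the real numbers $x_i$ have modulus at least $\eta$, then $\sum_i\xi_ix_i$ lies in any given half-open interval of length $2\eta$ with probability at most $2^{-g}\binom g{\lfloor g/2\rfloor}\le g^{-1/2}$.

*Hoeffding inequality for vectors* [16]. For Euclidean vectors $x_i$,

$$\mathbb P\Big(\Big\|\sum_i\xi_ix_i\Big\|\ge z\Big)\le2\exp\Big(-\frac{z^2}{2\sum_i\|x_i\|^2}\Big).\tag{9}$$

For a one-sided scalar deviation, the factor 2 can be dropped.

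Sums over $t$ range over $\mathcal T$. We write $R=N^{-1}\sum_ta_ta_t^\top$. By (3), $R\succeq\rho^3I_m$.

### 8.1 The audit

**Lemma 1** *Fix $y$ and $I$. Call a candidate* far *if $\|\vartheta_j-X\|\ge\delta$. If $g$ candidates are far, then $\alpha\le w^{-g}$.*

**Proof.** Assume $g\ge1$ and let $\xi$ be uniform. We prove two bounds on $\alpha$, one for each entry of the maximum in (4).

*First bound.* Choose a far candidate and write $\vartheta_j-X=du$, with $\|u\|=1$ and $d\ge\delta$. Put $\omega=(u^\top Ru)^{1/2}\ge\rho^{3/2}$. Write $U_t=U'_t+\xi_{jt}d\,a_t^\top u$, where $U'$ does not involve row $j$ of $\xi$. The two conditions in (5) imply, respectively,

$$\|U'\|\le\sqrt N(M+d\omega),\qquad \sum_t\xi_{jt}(a_t^\top u)U'_t\le\frac{N\rho^3\delta}2-Nd\omega^2\le-\frac{Nd\omega^2}2.$$

Condition on the other rows of $\xi$, which determine whether the first inequality holds. The one-sided Hoeffding inequality gives

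$$\alpha\le\exp\Big(-\frac N{8L^2}\Big(\frac{d\omega^2}{M+d\omega}\Big)^2\Big)\le\exp\Big(-\frac{N\rho^6\delta^2}{32L^2M^2}\Big).\tag{10}$$

The last step uses that $d\omega^2/(M+d\omega)$ increases in both $d$ and $\omega$, and that $\delta\rho^{3/2}\le M$.

*Second bound.* By (3), there are at least $\rho Ng$ pairs $(t,j)$ with $j$ far and $|a_t^\top(\vartheta_j-X)|\ge\rho\delta$. Each $t$ occurs in at most $g$ pairs. Hence at least $\rho N/2$ indices $t$ occur in at least $\rho g/2$ pairs.

For such a $t$, partition the line into intervals of length $2\rho\delta$ and apply the Littlewood–Offord inequality:

$$\mathbb E_\xi\,\mathrm e^{-U_t^2/M^2}\le\frac{2\sum_{i\ge0}\mathrm e^{-4i^2\rho^2\delta^2/M^2}}{\sqrt{\rho g/2}}\le\frac{2+\sqrt\pi M/(2\rho\delta)}{\sqrt{\rho g/2}}\le\Big(\frac{18M^2}{\rho^3\delta^2g}\Big)^{1/2}.$$

For every other $t$, this expectation is at most one. The $U_t$ are independent, so Markov's inequality and the first condition in (5) give

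$$\alpha\le\mathrm e^N\Big(\frac{18M^2}{\rho^3\delta^2g}\Big)^{\rho N/4}.\tag{11}$$

If the base exceeds one, (11) holds trivially. Combining (10), (11) and (4) proves the lemma. □

### 8.2 Proof of Theorem 1

We always have $q_j\le w$, and $q_j\le1$ unless candidate $j$ is far. By Lemma 1, the number in Step 4 is at most one.

The block errors $Z_b-\theta^0$ are independent and symmetric. Define

$$F_b=H_{Ib}(Z_b-\theta^0),\qquad \varepsilon_j=\frac1r\sum_bH_{jb}F_b .$$

By symmetry, $F=(F_1,\dots,F_r)$ is independent of $(I,\theta^0,\nu_{\mathcal T})$. Denote its law by $\mu$. Set $\vartheta_I=\theta^0$ and $q_I=\mathbf p(\vartheta_I)/c(X)$. Orthogonality of the rows of $H$ gives

$$\vartheta_j=X-\varepsilon_j\qquad\text{for all }j=1,\dots,r.\tag{12}$$

Thus all the $\vartheta_j$ and $q_j$ are functions of $(X,F)$ that do not involve $I$. Since $X=\theta^0+\varepsilon_I$,

$$\mathbb P(I=i,\ X\in dx,\ F\in dF)=\frac1r\,\mathbf p(x-\varepsilon_i)\,dx\,\mu(dF)=\frac{c(x)}r\,q_i\,dx\,\mu(dF).\tag{13}$$

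Next let $\xi$ be an independent uniform array, and put $\nu'_t=\xi_{It}\nu_t$. Then

$$U_t=\nu'_t-\sum_{j=1}^r\xi_{jt}\,a_t^\top\varepsilon_j.\tag{14}$$

By symmetry, $\nu'$ has the law of $\nu_{\mathcal T}$ and is independent of $(\xi,I,X,F)$. The index $I$ appears in neither (5) nor (14). Therefore $\mathbb E[\alpha\mid I,X,F]=\bar\alpha(F)$ for a function $\bar\alpha$ of $F$ alone.

Let $\mathcal J$ consist of $I$ and the indices of the returned candidates. Fix a set $J$ with $|J|\ge2$ and an index $i\in J$. For $q\ge0$,

$$\max(1,q)\min(1,q)=q,\qquad \max(1,q)\big(1-\min(1,q)\big)=(1-q)_+ .$$

Steps 4 and 5 therefore give

$$\mathbb P(\mathcal J=J\mid y,I=i)=\alpha\prod_{j\in J\setminus\{i\}}q_j\prod_{j\notin J}(1-q_j)_+ .$$

Averaging conditionally on $(I,X,F)$ and using (13), we obtain

$$\mathbb P(I=i,\ \mathcal J=J,\ X\in dx,\ F\in dF)=\frac{c(x)\bar\alpha(F)}r\prod_{j\in J}q_j\prod_{j\notin J}(1-q_j)_+\,dx\,\mu(dF).$$

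The right side is the same for all $i\in J$. Hence, given $(X,F)$ and $\mathcal J=J$, the index $I$ is uniform on $J$. After the shuffle in Step 5, $(\theta^0,\dots,\theta^K)$ is a uniformly random ordering of the fixed family $(X-\varepsilon_j)_{j\in J}$. Averaging over $(X,F)$ and over sets with $|J|=k+1$ proves exchangeability for $k\ge1$. The case $k=0$ is trivial. □

### 8.3 Proof of Theorem 2

*Step 1: $\log w/m\to\infty$.* For $g\le mn^{1/10}$, use the first entry in (4). Up to a positive constant, the resulting term is at least

$$\frac{n^{9/10}}{m^3\log^6n}\ge m\,\frac{n^{1/10}}{\log^6n}.$$

For $g>mn^{1/10}$, the second entry is at least $(\rho/50)\log n$ for large $n$. Also $N/g\ge m/\sqrt{\log n}$, since $g<r\le n/m$. The resulting term is at least $(\rho/50)m\sqrt{\log n}$.

*Step 2: the candidates are close to $X$.* Let $\bar\sigma^2$ bound the noise variances, and put

$$V=\sum_j\|\varepsilon_j\|^2=\frac1r\sum_b\|F_b\|^2.$$

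Assumption 3(b) gives $\mathbb EV\le C\bar\sigma^2$. Set $\eta=2\log n/\sqrt r$, so that $\eta/\delta=O(n^{-1/4})$. Multiplying the $F_b$ by independent signs does not change their joint law. Hence (9) gives

$$\mathbb P(V\le\log n,\ \|\varepsilon_j\|\ge\eta)\le2n^{-2}.$$

The event $G=\{V\le\log n,\ \max_j\|\varepsilon_j\|<\eta\}$ thus has probability tending to one.

On $G$, for large $n$, no candidate is far, so all $q_j\le1$. Moreover, the ball defining $c(X)$ lies within distance $2\delta$ of $\theta^0$. By Step 1 and Assumption 2, $\bar{\mathbf p}/w\le\mathbf p(\theta^0)$ with probability tending to one. The oscillation condition now gives $\min_jq_j\to1$ in probability.

*Step 3: the audit is passed.* Fix $F$ in $G$. We have $\|R\|\le\|A\|^2/N\le C\sqrt{\log n}$. By (14),

$$\mathbb E\Big[\frac1N\sum_tU_t^2\,\Big|\,F\Big]\le\bar\sigma^2+\|R\|V=o(M^2).$$

So the first condition in (5) holds with probability tending to one, uniformly on $G$.

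For each $j$, put $U_t^{(j)}=U_t+\xi_{jt}a_t^\top\varepsilon_j$. By (14), this vector is independent of row $j$ of $\xi$, and

$$\frac1N\sum_t\xi_{jt}a_tU_t=\frac1N\sum_t\xi_{jt}a_tU_t^{(j)}-R\varepsilon_j .$$

For large $n$, we have $\|R\varepsilon_j\|\le\rho^3\delta/4$, and the first condition in (5) implies $\|U^{(j)}\|^2\le4NM^2$. Apply (9) conditionally on $U^{(j)}$ and sum over $j$. The probability that the first condition holds and the second fails is at most

$$2r\exp\Big(-\frac{N\rho^6\delta^2}{128L^2M^2}\Big)\to0.$$

The algorithm therefore reaches its last step with probability tending to one. Since $\min_jq_j\to1$, the expected fraction of candidates rejected there vanishes. Thus $K/r\to1$.

By (12), $D^2\le2\|\varepsilon_I\|^2+2V/K$. Since $\mathbb E\|\varepsilon_I\|^2=\mathbb EV/r$, we get $D^2=O_P(1/r)=O_P(m/n)$.

*Step 4: comparison with the posterior.* Under the additional hypotheses, the $F_b$ are i.i.d. Gaussian. The $\varepsilon_j$ are then i.i.d. centred Gaussian, with a density that we call $\varphi$. The statistic $X$ is sufficient for the block measurements, and $\Pi_X$ has density proportional to $\mathbf p(\theta)\varphi(X-\theta)$.

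Omit Step 4 of the algorithm, which changes the joint law by $o(1)$. Given $(I,\theta^0,X)$, the candidates are i.i.d. with density $\varphi(X-\cdot)$. Hence, given $(X,K)$, the truth has law $\Pi_X$ and is independent of the members. The members are i.i.d. with density proportional to

$$\min\{\mathbf p(\theta),c(X)\}\,\varphi(X-\theta).$$

This function is at most $\mathbf p(\theta)\varphi(X-\theta)$, with equality when $\|\theta-X\|<\delta$. The two normalized densities therefore differ in total variation by at most $\Pi_X(\|\theta-X\|\ge\delta)$. Replacing all members by draws from $\Pi_X$ changes the joint law by at most

$$r\,\mathbb P(\|\varepsilon_I\|\ge\delta)\le\frac{3r(\mathbb E\|\varepsilon_I\|^2)^2}{\delta^4}=O\Big(\frac{m^3\log^4n}n\Big)\to0.\qquad\square$$

### 8.4 Proof of Theorem 3

**Lemma 2** *Let a sampler be exact for a given noise law, and let $h\ge0$. Suppose that the posterior expectation of $h(\theta^0,z)$ is at most $\beta(z)$ for all $y$ and $z$. Then, for $1\le j\le k$ and any function $z=z(\theta^0,\dots,\theta^{j-1})$,*

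$$\mathbb E\big[h(\theta^j,z)\mid K=k,\theta^0,\dots,\theta^{j-1}\big]\le\beta(z).$$

**Proof.** Given $K=k$, the sequence $(\theta^0,\dots,\theta^{j-1},\theta^j)$ has the law of $(\theta^1,\dots,\theta^j,\theta^0)$. The truth is independent of the sampler's output given $y$. Its law given $(K,\theta^1,\dots,\theta^j)$ is therefore a mixture of posteriors, each of which satisfies the bound. □

**Proof of Theorem 3.** Let $\mathbb P_s$ denote the joint law with noise $\mathcal N(0,s^2I_n)$. We show that a large, tight ensemble is extremely unlikely under $\mathbb P_s$, and then change measure.

Put $v^2=s^2/(Cn)$. For large $n$, we have $mv^2\le\delta^2/2$. For every $y$, the likelihood $\ell(\theta)=\exp(-\|y-A\theta\|^2/(2s^2))$ satisfies

$$\frac{\ell(\theta+u)+\ell(\theta-u)}2\ge\sqrt{\ell(\theta+u)\ell(\theta-u)}\ge\ell(\theta)\,\mathrm e^{-\|u\|^2/(2v^2)}.$$

Let $\mathcal G$ be the set of $z$ such that, on the open ball of radius $2\delta$ around $z$, the function $\log\mathbf p$ is finite and oscillates by at most one. For $z\in\mathcal G$ and $\|\theta-z\|<\delta$,

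$$\int\mathbf p\,\ell\ \ge\ \frac{\mathbf p(\theta)\ell(\theta)}{\mathrm e}\int_{\|u\|<\delta}\mathrm e^{-\|u\|^2/(2v^2)}du\ \ge\ \frac{\mathbf p(\theta)\ell(\theta)}{2\mathrm e}(2\pi v^2)^{m/2}.$$

The last step is Markov's inequality for a Gaussian vector. Thus, for every $y$, the posterior density is at most $2\mathrm e(2\pi v^2)^{-m/2}$ within distance $\delta$ of $z$.

Take $h(\theta,z)=\exp(-n\|\theta-z\|^2/(2\gamma^2))$ and $x=\gamma/(v\sqrt n)=\sqrt C\gamma/s$, so that $x\to0$. For $z\in\mathcal G$, the posterior expectation of $h(\theta^0,z)$ is at most

$$2\mathrm e\,x^m+\mathrm e^{-n\delta^2/(2\gamma^2)}\le2\mathrm e\,x^m+\mathrm e^{-m/x^2}\le(7x)^m.$$

Apply Lemma 2 with $z=\theta^0$, successively for $j=k,\dots,1$:

$$\mathbb E_s\Big[\mathbf 1\{\theta^0\in\mathcal G\}\prod_{j=1}^kh(\theta^j,\theta^0)\,\Big|\,K=k\Big]\le(7x)^{km}.$$

When $D\le\gamma\sqrt{m/n}$, the product is at least $\mathrm e^{-km/2}$. Since $7\sqrt{\mathrm e}<12$ and eventually $12x<1$,

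$$\mathbb P_s\big(\theta^0\in\mathcal G,\ K\ge\lambda n/m,\ D\le\gamma\sqrt{m/n}\big)\le(12x)^{\lambda n}.\tag{15}$$

Let $\kappa$ and $\bar\sigma^2$ bound the densities and variances of the actual noise components. The laws $\mathbb P$ and $\mathbb P_s$ share the prior and the sampler. On $\{\|\nu\|^2\le ns^2\}$, their likelihood ratio is therefore at most $(\kappa\sqrt{2\pi\mathrm e}\,s)^n$. By (15), the probability in the theorem is at most

$$\mathbb P(\theta^0\notin\mathcal G)+\frac{\bar\sigma^2}{s^2}+\big(\kappa\sqrt{2\pi\mathrm e}\,s\,(12x)^\lambda\big)^n.$$

The first term vanishes by Assumption 2, and the second because $s\to\infty$. The third vanishes because $sx^\lambda=C^{\lambda/2}\gamma^\lambda s^{1-\lambda}\to0$. □

For Remark 3, suppose that permutations multiply probabilities by at most $\Gamma$, given $K=k$. In Lemma 2, integrate against a nonnegative function of $(\theta^0,\dots,\theta^{j-1})$, permute, apply the posterior bound, and permute back. This gives the lemma with $\Gamma^2\beta$ in place of $\beta$. The constant 12 in (15) becomes $12\Gamma^2$, and the conclusion is unchanged.

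### 8.5 Proof of Corollary 1

A Hadamard matrix of order $p+1$ exists for every prime $p\equiv3\pmod4$ [15]. By the prime number theorem in arithmetic progressions, rounding the number of blocks down to such an order loses a vanishing fraction of them. By Theorems 1–3, it thus suffices to verify Assumption 3 with $rm/n$ arbitrarily close to one.

In case (i), let $A_1$ be the repeated matrix. Use the smallest number of full periods with $N\ge n/\sqrt{\log n}$ for the audit, and each remaining full period as a block. Condition (3) holds with $\rho=\min\{1/m,\ \sigma_{\min}(A_1)/\sqrt m\}$. The other conditions are immediate, and $rm/n\to1$.

In case (ii), take $N=\lceil n/\sqrt{\log n}\rceil$. Standard Gaussian tail bounds give $\|A\|^2\le2n$ and $\max_t\|a_t\|^2\le8m\log n$, with probability tending to one. The sets $\{a:|a^\top u|\ge1/2\}$, for unit $u$, have Gaussian measure above $0.6$ and form a class of VC dimension $O(m)=o(N)$. The uniform law of large numbers gives (3) with $\rho=1/2$, with probability tending to one.

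Fix $\epsilon>0$. For fixed $m$, split the remaining rows into blocks of size $m$, which are almost surely invertible. For $m\to\infty$, use blocks of size $d=\lceil(1+\epsilon)m\rceil$. The inverse Wishart mean then gives $\mathbb E\operatorname{tr}(A_b^\top A_b)^{-1}=m/(d-m-1)=O(1)$.

In both cases, a sufficiently large constant $C$ makes each block satisfy the trace bound with probability at least $1-\epsilon$. Discard the blocks that do not. By independence, at least $(1-3\epsilon)n/m$ blocks remain with probability tending to one. For designs on which any of these conditions fails, return the empty list. □

### 8.6 Proof of Theorem 4

Under $\mathbb P_s$, the posterior of $f^0$ is Gaussian with covariance $\sigma^2S(I_n-\tau S)^{-1}$. Put $\Lambda=-\log\det(I_n-\tau S)$. For $0\le u\le1$ and any $z$, the Gaussian integral gives

$$\mathbb E_s\big[\mathrm e^{-u\tau\|f^0-z\|^2/(2\sigma^2)}\mid y\big]\le\det\big(I_n+u\tau S(I_n-\tau S)^{-1}\big)^{-1/2}\le\mathrm e^{-u\Lambda/2}.$$

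The second inequality uses $\log(1+ux)\ge u\log(1+x)$ for $x\ge0$.

Let $z_j$ be the mean of $f^0,\dots,f^{j-1}$. The updating formula for a sum of squares reads

$$\sigma^2W=\sum_{j=1}^K\frac j{j+1}\|f^j-z_j\|^2 .$$

Given $K=k$, apply Lemma 2 successively with $z=z_j$ and $u=j/(j+1)$. Since $\sum_{j=1}^kj/(j+1)\ge k-\log(k+1)$, averaging over $k$ yields

$$\mathbb E_s\,\mathrm e^{Y}\le1,\qquad Y=\tfrac12\big(\Lambda(K-\log(K+1))-\tau W\big).$$

We may assume $\mathbb EW<\infty$. Jensen's inequality, applied to $\mathrm e^Y\,d\mathbb P_s/d\mathbb P$ under $\mathbb P$, gives

$$\mathbb EY\le\mathrm{KL}(\mathbb P\,\|\,\mathbb P_s)=-\frac n2\big(\tau+\log(1-\tau)\big).$$

The equality holds because the two laws differ only in the variance of the $n$ noise components. This proves (6). Finally, (7) follows from

$$\Lambda\ge\tau\operatorname{tr}S+\frac{\tau^2}2\operatorname{tr}S^2,\qquad -\tau-\log(1-\tau)\le\frac{\tau^2}{2(1-\tau)}.\qquad\square$$
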